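# A logarithmic stability threshold for block variable metric updates with unit stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block BFGS update satisfies the secant equations for the last $m$ steps, at the price of a matrix that is in general unsymmetric. We ask how far these equations can replace the line search on a convex function with a minimizer and an $L$-Lipschitz gradient. We consider unit steps with bounded, possibly unsymmetric Hessian approximations $B_k$ that satisfy the last $m$ secant equations and $v^TB_kv\ge (L/\Lambda)|v|^2$. Without secant equations, convergence of the gradients to zero is guaranteed exactly for $\Lambda<2$. We prove that with $m$ of them the threshold is $(4/\pi+o(1))\ln m$, in the worst case over dimensions, functions, matrices and the first $m+1$ points. It remains of order $\ln m$ when the matrices are block BFGS updates of arbitrary, iteration-dependent symmetric positive definite matrices. For $m=1$ the threshold of the general class lies between $9/4$ and $16/7$.

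**Keywords:** Unconstrained minimization, block BFGS update, multiple secant equations, unit stepsizes, global convergence, cycles

## 1 Introduction

We study variable metric methods without line search for the problem
$$\min f(x):\ x\in\mathcal R^N,$$
where $f$ is convex, has a minimizer $x^*$, and has an $L$-Lipschitz gradient. For points $x_k$ and a fixed $m\ge1$ we write
$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,$$
$$S_k=[s_{k-m},\dots,s_{k-1}],\quad Y_k=[y_{k-m},\dots,y_{k-1}].$$
A square matrix is called positive definite if its symmetric part is positive definite.

The block BFGS update of a symmetric positive definite matrix $\bar H=\bar B^{-1}$ is
$$H=S(S^TY)^{-1}S^T+P_S^T\bar HP_S,\qquad P_S=I-Y(S^TY)^{-1}S^T. \tag{1.1}$$
It satisfies $HY=S$. Schnabel [10] derived it for symmetric $S^TY$. For general functions $S^TY$ is unsymmetric, and symmetry is usually restored by giving up exact secant equations, see [10], [5].

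Vlček and Lukšan [13] made the opposite choice in their block BNS method. They keep the secant equations of the latest block, require only that $S^TY$ be positive definite, and use the direction $-Hg$ with the unsymmetric matrix. By Theorem 2.3 in [13], $H$ is then positive definite, with inverse
$$B=\bar B-\bar BS(S^T\bar BS)^{-1}S^T\bar B+Y(Y^TS)^{-1}Y^T. \tag{1.2}$$

The convergence proof in [13] relies on the Wolfe conditions, and its conclusion is the same for every block size. This leaves open what the additional exact secant equations contribute on a function that is not quadratic. We measure the contribution by asking how large the matrices $H_k$ may be if every stepsize is one.

We call a sequence $\{x_k\}_{k\ge0}$ **$(m,\Lambda)$-admissible** if for every $k\ge m$ there is a matrix $B_k$, not necessarily symmetric, with
$$B_ks_k=-g_k,\qquad B_kS_k=Y_k, \tag{1.3}$$
$$v^TB_kv\ge (L/\Lambda)|v|^2,\qquad v\in\mathcal R^N. \tag{1.4}$$
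The points $x_0,\dots,x_m$ are arbitrary. For symmetric positive definite $B_k$, condition (1.4) means $\|B_k^{-1}\|\le\Lambda/L$.

Let $\Lambda_m$ be the supremum of those $\Lambda$ for which $g_k\to0$ holds for every $N$, every $f$ and every admissible sequence with bounded $B_k$. Let $\Lambda_m^B\ge\Lambda_m$ be the same supremum when each $B_k$ must have the form (1.2) with some symmetric positive definite $\bar B_k$.

Without secant equations the threshold is the classical value $2$. Indeed, $f(x_{k+1})\le f(x_k)-L(1/\Lambda-1/2)|s_k|^2$, and the gradient method with stepsize $2/L$ can cycle. Beyond this value, function values need not decrease. We prove
$$\Lambda_m=\Big(\frac4\pi+o(1)\Big)\ln m,\qquad \Lambda_m^B=\Theta(\ln m)\quad(m\to\infty),\qquad \frac94\le\Lambda_1\le\frac{16}7. \tag{1.5}$$
Thus any fixed $\Lambda$ is tolerated if enough secant equations hold, but the number needed is exponential in $\Lambda$.

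We know of no earlier global result for this class with $\Lambda>2$. The methods in [1], [2] avoid the line search by damping the step, and the convergence analysis of multisecant updates in [11] concerns quadratic functions. The nearest questions have been studied for Anderson acceleration. Quartz, Liu and De Sterck [9] ask which contraction factors ensure global convergence for a given memory. Lerman and Zhang [6] characterize faster convergence on affine contractions by polynomial certificates and moment obstructions. In our setting no underlying contraction is assumed.

Several tools are borrowed. Weighted sums of delayed convexity inequalities are the multipliers of Zames and Falb [14], brought to optimization in [7]. Cycles built on roots of unity were used for the heavy-ball method in [3], and convex interpolation by conjugation comes from [12]. The logarithm is related to the norm of triangular truncation [4].

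Section 2 collects basic relations. Global convergence below the threshold is proved in Section 3. Section 4 constructs cycles that match the constant $4/\pi$, and Section 5 constructs cycles for the update (1.1) itself.

Dividing $f$ and $B_k$ by $L$, we assume $L=1$ from now on. We write $n=m+1$. On the unit circle we write $w=e^{i\phi}$, $|\phi|\le\pi$. The mean of $F$ over the circle is $\operatorname{av}F$, and $[w^l]F$ is its $l$th Fourier coefficient. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Basic relations

We use the standard inequality (Theorem 2.1.5 in [8])
$$\nabla f(x)^T(x-x')\ge f(x)-f(x')+\tfrac12|\nabla f(x)-\nabla f(x')|^2. \tag{2.1}$$
The first lemma says that the new point can be generated from any affine combination of the stored ones. This observation also appears in [11].

**Lemma 2.1.** *Let $k\ge n$. The matrix $B_{k-1}$ satisfies (1.3) if and only if $B_{k-1}u=v$ for all*
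$$u=\sum_{l=1}^n a_l(x_{k-l}-x_k),\qquad v=\sum_{l=1}^n a_lg_{k-l},\qquad a\in\mathcal R^n. \tag{2.2}$$
*In particular, every admissible sequence satisfies $v^Tu\ge|u|^2/\Lambda$.*

**Proof.** The equation $B_{k-1}(x_{k-l}-x_k)=g_{k-l}$ for $l=1$ is the step equation. The differences of these equations for consecutive $l$ are the secant equations. □

**Lemma 2.2.** *Let $0<\phi\le\pi$, $J\ge1$ and $d_1\ge\dots\ge d_J\ge0$. Then*
$$\frac1J\sum_{l=1}^J(1-\cos l\phi)\ge c\min(1,J\phi)^2, \tag{2.3}$$
$$\Big|\sum_{l=1}^J d_lw^l\Big|\le\frac{\pi d_1}{\phi},\qquad \sum_{l=1}^J d_l\sin l\phi\ge-d_1\phi. \tag{2.4}$$

**Proof.** For $J\phi\le\pi$ use $1-\cos t\ge2t^2/\pi^2$. For $J\phi>\pi$ use $\sum_{l\le J}\cos l\phi\le\pi/(2\phi)<J/2$. This gives (2.3). Partial sums of $w^l$ have modulus at most $\pi/\phi$, and partial sums of $\sin l\phi$ are at least $-\frac12\tan(\phi/4)$. Summation by parts gives (2.4). □

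## 3 Global convergence

We first reduce convergence to two inequalities between scalar polynomials.

**Lemma 3.1.** *Let $h,q,M$ be real polynomials, $U=hq+M$, $U(0)>0$ and $\theta,\Lambda'>0$. Suppose that*

*(a) $M=\sum_{l\ge1}\lambda_l(1-w^l)$ with all $\lambda_l\ge0$, and $h=(1-w)h_1$, where $h_1$ has no zeros in $|w|\le1$;*

*(b) either $\deg h,\deg U\le m$, or $U=h$, $\deg h\le m+1$ and $\theta U(0)=1$;*

*(c) on the unit circle,*
$$|U|^2\le\theta\,U(0)|h|^2,\qquad |\theta\bar h-q|^2\le\frac{4\theta}{\Lambda'}\operatorname{Re}M. \tag{3.1}$$

*Then for $\Lambda<\Lambda'$ every $(m,\Lambda)$-admissible sequence satisfies*
$$\sum_{k\ge0}|s_k|^2\le C\,E,\qquad E=\sum_{k=0}^m|x_k-x^*|^2, \tag{3.2}$$
*where $C$ does not depend on $N$, $f$ or the sequence.*

**Proof.** Let $x^*=0$, so that $|g_k|\le|x_k|$. Fix $\bar k>m$. We regard $x$ and $g$ as sequences indexed by $0,\dots,\bar k$, with the inner product $\langle u,v\rangle=\sum_ku_k^Tv_k$.

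For $F=\sum_{l\ge0}F_lw^l$ analytic on the closed disc, let $(\mathcal T_Fx)_k=\sum_{l\le k}F_lx_{k-l}$. Then $\mathcal T_{FF'}=\mathcal T_F\mathcal T_{F'}$ and $\|\mathcal T_F\|\le\max_{|w|=1}|F|$. Put
$$\tilde g=g-x/\Lambda,\qquad p=\mathcal T_hx,\qquad \mathcal J=\operatorname{av}\Big(\operatorname{Re}M\,\Big|\sum_{k=0}^{\bar k}g_kw^k\Big|^2\Big).$$

(i) For this step only, set $x_k=g_k=0$ outside $0\le k\le\bar k$. These are still pairs of a point and its gradient. Sum (2.1) for the points $x_k,x_{k-l}$ over all integers $k$. The function values cancel. Weighting by $\lambda_l$ and using Parseval's identity, we get
$$\langle g,\mathcal T_Mx\rangle\ge\mathcal J. \tag{3.3}$$

(ii) We have $U(1)=0$. For $k\ge n$, take $a_l=U_l$ in Lemma 2.1. Then $u=(\mathcal T_Ux)_k$ and $v=(\mathcal T_Ug)_k-U(0)g_k$. Summing over $k$, and bounding the terms with $k\le m$ by $CE$, we obtain
$$U(0)\langle g,\mathcal T_Ux\rangle\le\langle\mathcal T_U\tilde g,\mathcal T_Ux\rangle+CE. \tag{3.4}$$

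(iii) We claim that
$$\langle\mathcal T_U\tilde g,\mathcal T_Ux\rangle\le\theta\,U(0)\langle\mathcal T_h\tilde g,p\rangle+CE. \tag{3.5}$$
This is trivial in the second case of (b). In the first case write $U=(1-w)U_1$ and consider the scalar matrix
$$Q=\theta\,U(0)\,\mathcal T_{h_1}^T\mathcal T_{h_1}-\mathcal T_{U_1}^T\mathcal T_{U_1}.$$
It is positive semidefinite by (3.1), because $\mathcal T_{U_1}=\mathcal T_{U_1/h_1}\mathcal T_{h_1}$. Moreover, $Q_{ij}=0$ for $|i-j|\ge m$. Cholesky factorization therefore gives $Q=\sum_{i=0}^{\bar k}b_ib_i^T$, with $b_i$ supported in $[i,i+m-1]$.

With $\Delta=\mathcal T_{1-w}$ we have
$$\theta\,U(0)\langle\mathcal T_h\tilde g,p\rangle-\langle\mathcal T_U\tilde g,\mathcal T_Ux\rangle=\sum_i\Big(\sum_jb_{ij}(\Delta\tilde g)_j\Big)^T\Big(\sum_jb_{ij}(\Delta x)_j\Big).$$
For $i\ge1$ the second factor is a combination $u$ of the columns of $S_{i+m-1}$, and the first is $(B_{i+m-1}-I/\Lambda)u$. These terms are nonnegative by (1.4). The term $i=0$ is at least $-CE$, since $b_{0j}^2\le Q_{jj}\le C$. This proves (3.5).

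(iv) Since $\mathcal T_Ux=\mathcal T_qp+\mathcal T_Mx$, relations (3.3)–(3.5) give
$$\mathcal J+\frac\theta\Lambda\|p\|^2\le\big\langle(\theta\mathcal T_h-\mathcal T_q^T)g,\,p\big\rangle+CE.$$
The sequence $(\theta\mathcal T_h-\mathcal T_q^T)g$ is a section of the convolution of $g$, extended by zero, with the symbol $\theta h-\bar q$. By (3.1) its squared norm is at most $4\theta\mathcal J/\Lambda'$. Hence the inner product on the right is at most $\mathcal J+(\theta/\Lambda')\|p\|^2$.

As $\Lambda<\Lambda'$, we obtain $\|p\|^2\le CE$, uniformly in $\bar k$. Finally, $\Delta x=\mathcal T_{1/h_1}p$, which gives (3.2). □

**Theorem 3.1.** *There are numbers $\Lambda_m'\ge9/4$, $m\ge1$, with $\liminf_{m\to\infty}\Lambda_m'/\ln m\ge4/\pi$, such that for $\Lambda<\Lambda_m'$ every $(m,\Lambda)$-admissible sequence satisfies (3.2) with $C=C(m,\Lambda)$. If the matrices $B_k$ are bounded, then $g_k\to0$. If in addition $f$ is strongly convex, then $x_k\to x^*$ R-linearly.*

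**Proof.** Let $\Lambda'_m$ be the supremum of the numbers $\Lambda'$ for which Lemma 3.1 applies.

For bounded $B_k$, relation (3.2) gives $g_k=-B_ks_k\to0$. Under strong convexity we also have $|x_k-x^*|\le C|s_k|$ for $k\ge m$. Applying (3.2) to shifted sequences, we see that the tails $t_k=\sum_{i\ge k}|x_i-x^*|^2$ satisfy $t_{k+n}\le C(t_k-t_{k+n})$. This is R-linear convergence. It remains to bound $\Lambda_m'$.

(i) Take $q=0$, $\theta=1$ and $h=M=U=1-\frac23w-\frac13w^2$. For $w\ne1$ on the circle,
$$\operatorname{Re}\frac1U=\operatorname{Re}\Big(\frac{3/4}{1-w}+\frac{1/4}{1+w/3}\Big)\ge\frac38+\frac3{16}=\frac9{16}.$$
Thus (3.1) holds with $\Lambda'=9/4$.

(ii) Now fix an integer $j\ge1$ and let $m\to\infty$. Constants may depend on $j$. Put
$$J=\Big\lfloor\frac m{4j+2}\Big\rfloor,\qquad \alpha_l=\frac1l-\frac1{J+1},\qquad T=\sum_{l=1}^J\alpha_l=\ln m+O(1),\qquad \mu=\frac\pi T,$$
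$$z(w)=\frac1T\sum_{l=1}^J\alpha_l(1-w^l)=\xi+i\eta.$$
The polynomial $\sum\alpha_lw^l$ is a Fejér mean of $-\ln(1-w)$. So its real part is at least $-\ln2$ and its imaginary part lies in $[-\pi/2,\pi/2]$. Also $T|\eta|\le J|\phi|$. Since $\alpha_l\ge1/(J+1)$ for $l\le(J+1)/2$, relation (2.3) gives $T\xi\ge c\min(1,J|\phi|)^2$. Consequently
$$0\le\xi\le1+\mu,\qquad|\eta|\le\mu/2,\qquad\eta^2\le C\mu\xi. \tag{3.6}$$
These inequalities define a closed convex set, so they hold on the whole closed disc. For a fixed real polynomial $F$ they imply
$$\operatorname{Re}F(z)=F(\xi)+O(\eta^2),\qquad\operatorname{Im}F(z)=\eta F'(\xi)+O(|\eta|^3). \tag{3.7}$$

Define
$$\beta(t)=1-(1-t)^j,\qquad\psi(t)=\gamma_j\int_0^t(1-s^j)\beta(s)\,ds,$$
where $\gamma_j\ge1$ is chosen so that $\psi(1)=1$. Note that $\gamma_j\to1$ as $j\to\infty$. We take
$$h=\psi(z)+2j\mu z,\qquad q=h-\mu z^j,\qquad M=\mu\beta(z).$$

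The degrees of $h$ and $U$ are at most $(4j+2)J\le m$. The polynomial $1-z$ has nonnegative coefficients with sum one and no constant term. Hence $M$ has the required form. As $\alpha_1>0$, the only zero of $z$ in the closed disc is the simple zero $w=1$.

Since $\psi(t)\ge ct^2$ on $[0,1+\mu]$, relations (3.6) and (3.7) give $\operatorname{Re}(\psi(z)/z)\ge c\xi-C\mu\xi\ge0$. Therefore
$$|h/z|\ge2j\mu\qquad\text{for }|w|\le1, \tag{3.8}$$
and conditions (a), (b) hold.

(iii) We estimate $U/h=q+M/h$. Since $|1-z|\le1$, we have $|\beta(z)/z|\le j$. Thus $|M/h|\le1/2$ by (3.8). Let $\xi_1\in(0,1)$ satisfy $\psi(\xi_1)=1/4$. For $\xi\le\xi_1$ we get $|U/h|\le3/4+O(\mu)$.

For $\xi\ge\xi_1$,
$$U/h=\psi(z)+\mu\psi_1(z)+O(\mu^2),\qquad\psi_1(t)=2jt-t^j+\beta(t)/\psi(t),\qquad\psi_1(1)=2j.$$
Here the imaginary part is $O(\mu)$ and the real part is bounded away from zero. Moreover, $\psi'>0$ on $(0,1)$, $\psi'(1)=0$ and $\psi''(1)<0$. It follows that
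$$\begin{aligned}|U/h|&=\psi(\xi)+\mu\psi_1(\xi)+O(\mu^2)\\&\le1+2j\mu-c(1-\xi)^2+C\mu|1-\xi|+O(\mu^2)\le1+2j\mu+O(\mu^2).\end{aligned}$$
Since $z(0)=1$, we have $U(0)=(1+2j\mu)^2-2j\mu^2$. The first inequality in (3.1) therefore holds with $\theta=1+C\mu^2$.

(iv) By (3.6), (3.7) and $|h|=O(\xi^{1/2})$,
$$\theta\bar h-q=\mu\xi^j-2i\eta\,\psi'(\xi)+O(\mu^{3/2}\xi^{1/2}).$$
For $0\le\xi\le1$ we have $\xi^j\le\xi\le\beta(\xi)\le1$, and so
$$\xi^{2j}+\psi'(\xi)^2\le\gamma_j^2\big(\xi^j\beta(\xi)+(1-\xi^j)\beta(\xi)\big)=\gamma_j^2\beta(\xi).$$
For $1\le\xi\le1+\mu$ this bound and $\xi\le\beta(\xi)$ hold up to a factor $1+O(\mu)$. Furthermore, $|2\eta|\le\mu$ and $\operatorname{Re}M=\mu\beta(\xi)(1+O(\mu))$. Hence
$$|\theta\bar h-q|^2\le\mu\gamma_j^2\big(1+O(\mu^{1/2})\big)\operatorname{Re}M.$$
This gives $\liminf\Lambda_m'/\ln m\ge4/(\pi\gamma_j^2)$. Now let $j\to\infty$. □

Part (i) applies to every variable metric method that satisfies the latest secant equation and (1.4), including BFGS, L-BFGS and BNS. The logarithmic bound applies to a unit-step run of the block BNS method if (1.4) holds and the latest block always has at least $m$ columns and is processed by (1.1).

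## 4 Cycles for positive definite matrices

By an **$(m,\Lambda)$-cycle** we mean a periodic admissible sequence, with periodic $B_k$ and nonzero gradients, for a $C^\infty$ function whose Hessian eigenvalues lie in $[\underline G,1]$ for some $\underline G>0$. The existence of such a cycle implies $\Lambda_m\le\Lambda$.

Our cycles are described by two functions on the circle. The first, $\sigma$, is positive, continuous and even in $\phi$. The second, $\Gamma=\sum_{l\in\mathbb Z}\Gamma_lw^l$, has real, absolutely summable coefficients. With the real inner product $(F,F')=\operatorname{av}\operatorname{Re}(\bar FF')$, put
$$X_k=w^k\sigma^{1/2},\qquad G_k=w^k\Gamma\sigma^{-1/2},\qquad\text{so that}\quad(G_k,X_{k+l})=\Gamma_l.$$

**Lemma 4.1.** *Suppose that*
$$\inf_{l\ne0}\Big\{\Gamma_0-\Gamma_l-\operatorname{av}\big((1-\cos l\phi)|\Gamma|^2/\sigma\big)\Big\}>0, \tag{4.1}$$
*and that for every nonzero $a\in\mathcal R^n$*
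$$(v,u)>\|u\|^2/\Lambda,\qquad u=\sum_{l=1}^na_l(X_{-l}-X_0),\quad v=\sum_{l=1}^na_lG_{-l}. \tag{4.2}$$
*Then there is an $(m,\Lambda)$-cycle with $g_k^Tx_{k+l}=\Gamma_l$ for $|l|\le n$.*

**Proof.** (i) Replace $\Gamma$ by its partial sum over $|l|\le n'$, with $n'\ge n$ large. This preserves (4.1) and does not affect (4.2).

Let $x_k,g_k\in\mathbb C^P=\mathcal R^{2P}$ consist of the values of $X_k,G_k$ at the $P$th roots of unity, divided by $\sqrt P$. These sequences have period $P$, and their inner products are invariant under shifts. For $P>2n'$ we have $g_k^Tx_{k+l}=\Gamma_l$ whenever $|l|\le P/2$.

For continuous $F$, the discrete means of $F\cos l\phi$ approach $\operatorname{av}(F\cos l\phi)$ uniformly in $|l|\le P/2$, as one sees by approximating $F$ with trigonometric polynomials. So for large $P$ the vectors (2.2) satisfy $v^Tu>|u|^2/\Lambda$ for $a\ne0$, and
$$g_k^T(x_k-x_j)>\tfrac12|g_k-g_j|^2,\qquad j\not\equiv k\pmod P. \tag{4.3}$$
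In particular $g_k\ne0$.

(ii) Let $F_0(g)=\max_j\{\frac12|g_j|^2+(x_j-g_j)^Tg\}$. By (4.3), only the $k$th piece is active near $g_k$. Convolve $F_0$ with a smooth probability density of sufficiently small support, and add $\frac12|g|^2$. The resulting function $F$ is smooth, has Hessian eigenvalues in some interval $[1,C]$, and satisfies $\nabla F(g_k)=x_k$. Its convex conjugate $f$ has the required properties and satisfies $\nabla f(x_k)=g_k$.

(iii) The map $a\mapsto u$ in (2.2) is injective, since $v^Tu>0$ for $a\ne0$. Let $V$ be its range. Define $B_{k-1}$ by $u\mapsto v$ on $V$ and as $tI$ on $V^\perp$. For $u\in V$ and $u'\in V^\perp$,
$$(u+u')^T(B_{k-1}-I/\Lambda)(u+u')\ge c|u|^2-C|u||u'|+(t-C)|u'|^2. \tag{4.4}$$
This is nonnegative for large $t$, which gives (1.4). Lemma 2.1 gives (1.3). □

To check (4.1) we will use the Schwarz inequality in the form
$$\frac{|\Gamma'+\Gamma''|^2}{\sigma'+\sigma''}\le\frac{|\Gamma'|^2}{\sigma'}+\frac{|\Gamma''|^2}{\sigma''}. \tag{4.5}$$

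**Theorem 4.1.** *For all large $m$ there is an $(m,\Lambda)$-cycle with $\Lambda\le(4/\pi)\ln m+C$, where $C$ is absolute. For $m=1$ there is one for every $\Lambda>16/7$.*

**Proof.** (i) Put $\lambda=1-1/n$, $T=1+\ln n$ and
$$\ell(w)=1+\ln\big(n(1-\lambda w)\big)=T-\sum_{i\ge1}\lambda^iw^i/i.$$
Then $1/\ell=\sum_{i\ge0}p_iw^i$, where $p_i\ge0$, $p_0=1/T$, $\sum p_i=1$ and $\sum ip_i=n-1$. Consequently
$$\Phi=\frac{1+w}{1-w}\Big(1-\frac1\ell\Big)=1-\frac1T+2\sum_{l\ge1}R_lw^l,\qquad2R_l=\sum_{i\ge l}p_i+\sum_{i>l}p_i,$$
is analytic on the closed disc, and $0\le R_l\le\min(1-1/T,\,n/l)$.

Let $\rho=T^{-2}+\operatorname{Re}\Phi$. Its Fourier coefficients are $R_{|l|}$, where we set
$$R_0=1-\delta,\qquad\delta=T^{-1}-T^{-2}\le1/4.$$
For $l\ge1$, let $\chi_l$ be the proportion of integers $J\in[3n,4n)$ with $J\ge l$. Thus $\chi_l=1$ for $l\le3n$. Define
$$\nu_l=-\nu_{-l}=\chi_l-R_l\quad(l\ge1),\qquad\nu_0=0,\qquad\nu=2\sum_{l\ge1}\nu_l\sin l\phi.$$
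For $0<\phi\le\pi$ we have $(1+w)/(1-w)=i\cot(\phi/2)$. Summing the sines gives
$$\rho=T^{-2}+\cot\frac\phi2\,\frac{\vartheta}{|\ell|^2},\qquad\nu=\cot\frac\phi2\,\operatorname{Re}\frac1\ell-\frac{\sin4n\phi-\sin3n\phi}{2n\sin^2(\phi/2)}, \tag{4.6}$$
where
$$\vartheta=-\operatorname{Im}\ell=\arctan\frac{\lambda\sin\phi}{1-\lambda\cos\phi}\ge0.$$
In particular $\rho>0$. We take
$$\sigma=\delta+\rho,\qquad\Gamma=\frac\delta2+\frac{\rho-i\nu}\Lambda.$$
For $l\ne0$ this gives $\Gamma_l=(R_{|l|}-\nu_l)/\Lambda$.

(ii) We check (4.2). Put $A=\sum a_l$ and
$$Z=\sum_{i,l}a_ia_lR_{|i-l|}-2A\sum_la_lR_l+A^2.$$
The sequence $\nu_l$ is odd and equals $1-R_l$ for $1\le l\le n$. Therefore
$$(v,u)=\sum_{i,l}a_ia_l\Gamma_{i-l}-A\sum_la_l\Gamma_l=\frac\delta2|a|^2+\frac Z\Lambda,\qquad\|u\|^2=\delta|a|^2+Z.$$
So (4.2) holds for every $\Lambda>2$.

(iii) We claim that, uniformly in $l$,
$$\operatorname{av}\big((1-\cos l\phi)\,\nu^2/\rho\big)\le\frac{4T}{\pi^2}+C. \tag{4.7}$$
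For $0<\phi\le1/n$ we have $|\nu|\le2\sum\chi_l+\Phi(1)\le Cn$. Here $|\ell|\le C$ and $\vartheta\ge cn\phi$, so $\rho\ge cn$. For $1\le\phi\le\pi$, relation (4.6) gives $|\nu|\le C/T$ and $\rho\ge T^{-2}$. Both ranges contribute $O(1)$.

For $1/n\le\phi\le1$ we have
$$|\ell|\le C(1+\ln n\phi),\qquad\frac1\vartheta\le\frac2\pi+C\Big(\phi+\frac1{n\phi}\Big),$$
and hence
$$\frac{\nu^2}\rho\le\frac{\cot(\phi/2)}\vartheta\Big(1+\frac{C|\ell|}{n\phi}\Big)^2\le\frac4{\pi\phi}+C+C\,\frac{1+\ln n\phi}{n\phi^2}.$$
The last two terms have bounded integrals. Integrals of $t^{-1}\cos t$ over subintervals of $(0,\infty)$ are uniformly bounded below, so
$$\int_{1/n}^1(1-\cos l\phi)\,\frac{d\phi}\phi\le\ln n+C.$$
Since $\operatorname{av}=\frac1\pi\int_0^\pi$ for even functions, (4.7) follows.

(iv) For $l\ne0$ we have $\Gamma_0-\Gamma_l=\delta/2+(R_0-R_{|l|}+\nu_l)/\Lambda$. For $l<0$ the bracket is $R_0-\chi_{|l|}\ge-\delta$. For $l>0$ it is $R_0-2R_l+\chi_l$. This is nonnegative, because $\chi_l=1$ for $l\le3n$ and $2R_l\le2/3$ for $l>3n$.

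By (4.5) and (4.7), the expression in (4.1) is therefore at least
$$\frac\delta4-\frac\delta\Lambda-\frac1{\Lambda^2}\Big(\frac{4T}{\pi^2}+C\Big).$$
As $1/\delta=T+O(1)$, this is positive for $\Lambda=4T/\pi+C'$ with a large absolute constant $C'$. Lemma 4.1 gives the first assertion.

(v) For $m=1$ take $f(x)=|x|^2/2$ on $\mathcal R^2=\mathbb C$ and $x_k=e^{ik\phi}$, with $\phi=2\pi/P$. By rotational symmetry it suffices to construct the matrix that produces the point $1$. The real linear map
$$Bu=u+\frac{\operatorname{Re}(ue^{3i\phi/2})}{\cos(\phi/2)-\cos(3\phi/2)}$$
satisfies $B(x_{-l}-1)=x_{-l}$ for $l=1,2$, and
$$u^TBu\ge\Big(1-\frac{\sin^2(3\phi/4)}{\cos(\phi/2)-\cos(3\phi/2)}\Big)|u|^2.$$
The factor tends to $7/16$ as $P\to\infty$. □

## 5 Cycles for the block BFGS update

The matrices of Section 4 need not have the form (1.2), which imposes an additional conjugacy relation on the step. We now show that this relation changes the threshold by at most a constant factor.

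**Lemma 5.1.** *Let $\sigma,\Gamma$ satisfy (4.1). Let $a(w)=\sum_{l=1}^na_lw^l$ have nonnegative coefficients with sum one, and suppose that*
$$[w^l]\big((1-w)\bar a\Gamma\big)=0\quad(-n<l<0),\qquad[w^l]\big((1-a)\Gamma\big)=-1\quad(1\le l\le n), \tag{5.1}$$
$$\Lambda>8\operatorname{av}\sigma,\qquad\Lambda\operatorname{Re}\Gamma>2\sigma. \tag{5.2}$$
*Then there is an $(m,\Lambda)$-cycle in which every $B_k$ has the form (1.2), with $S_k^TY_k$ positive definite and $\bar B_k$ symmetric positive definite.*

**Proof.** Put $\hat G=\sum a_lG_{-l}$ and $p=X_0-\sum a_lX_{-l}$. Relations (5.1) say that, for $1\le l\le n$,
$$(\hat G,X_{-l})\text{ does not depend on }l,\qquad(G_{-l},p)=-1. \tag{5.3}$$

Write an arbitrary coefficient vector in (4.2) as $Aa+\alpha$ with $\sum\alpha_l=0$, and let $\alpha(w)=\sum\alpha_lw^l$. By (5.3) and $\|p\|^2\le4\operatorname{av}\sigma$,
$$(v,u)=A^2+\operatorname{av}\big(|\alpha(w)|^2\operatorname{Re}\Gamma\big),\qquad\|u\|^2\le8A^2\operatorname{av}\sigma+2\operatorname{av}\big(|\alpha(w)|^2\sigma\big).$$
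Thus (5.2) implies (4.2), and Lemma 4.1 gives a cycle. Relations (5.3) involve only $\Gamma_l$ with $|l|\le n$, so they hold exactly along it.

Fix $k$, and put $S=S_{k-1}$, $Y=Y_{k-1}$, $\hat g=\sum a_lg_{k-l}$ and $p=x_k-\sum a_lx_{k-l}$. Then $S^TY$ is positive definite, and
$$S^T\hat g=0,\qquad Y^Tp=0,\qquad\hat g^Tp=-1.$$
The space $V$ of Lemma 4.1 is spanned by $p$ and the columns of $S$. Let $\Pi$ be the orthogonal projector onto $V^\perp$. For $t>0$ the matrix
$$\bar B=SS^T+\hat g\hat g^T+t\Pi$$
is symmetric positive definite. Indeed, a null vector lies in $V$, has no $p$-component because it is orthogonal to $\hat g$, and then vanishes because it is orthogonal to $S$.

The update (1.2) of $\bar B$ is
$$B=\hat g\hat g^T+t\Pi+Y(Y^TS)^{-1}Y^T.$$
It satisfies $BS=Y$ and $Bp=-\hat g$, so it maps $u$ to $v$ for all vectors (2.2). Estimate (4.4) applies again and gives (1.4) for large $t$. □

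**Lemma 5.2.** *Let $T=\ln n$ and $\kappa(\phi)=\min(n,1/|\phi|)$. There are absolute constants $c,C$ with the following property. For every $K\ge1$ and all $n\ge n_0(K)$ there are $\omega\in[KT/2,8KT]$, a polynomial $a$ as in Lemma 5.1, and a function $\Gamma$ with real, absolutely summable coefficients, such that (5.1) holds and*
$$|\Gamma-\omega|\le C\kappa,\qquad\operatorname{Re}\Gamma\ge c(\omega+\kappa/T). \tag{5.4}$$

**Proof.** (i) Let $D=\lceil KT\rceil$. Define the nonincreasing probability vector
$$d_l=\frac1Z\Big(\frac{\mathbf 1_{l\le D}}D+\frac D{T\max(l,D)^2}+\frac D{n^2}\Big),\qquad l=1,\dots,n. \tag{5.5}$$
For large $n$ the normalizing constant satisfies $1\le Z\le2$, and $\omega=\sum ld_l$ satisfies $D/2\le\omega\le4D\le n$.

Put $d(w)=\sum d_lw^l$, $a_l=\omega^{-1}\sum_{i\ge l}d_i$ and $\tau=\sum la_l$. The $a_l$ are nonincreasing, have sum one, and are at least $c/n$ for $l\le n/2$. Hence $cn\le\tau\le n$. We can write
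$$a=wb,\qquad1-d=\omega(1-w)b,\qquad1-a=\tau(1-w)r, \tag{5.6}$$
where the polynomials $b,r$ have degree less than $n$ and nonnegative coefficients with sum one. They have no zeros in the closed disc, because $1-d$ and $1-a$ vanish there only at $w=1$.

Let $J=K_1n$, where the absolute integer $K_1\ge3$ will be fixed below. Put
$$\Xi=\frac1J\sum_{l=J}^{2J-1}w^l,\qquad\varepsilon=\frac{b'(1)-r'(1)}{\Xi'(1)},\qquad\Psi=\Xi-(1-\varepsilon)(\bar\Xi-\bar\Xi^2),$$
so that $|\varepsilon|\le1/K_1$. Define
$$\Gamma=\frac1{\tau|1-w|^2}\Big(\frac1{r\bar b}-\Psi\Big). \tag{5.7}$$
By the choice of $\varepsilon$, the bracket and its derivative vanish at $\phi=0$. So $\Gamma$ is a real rational function of $w$ without poles on the circle, and its coefficients are real and absolutely summable.

(ii) We check (5.1). For $F=(1-w)\bar a\Gamma$ and $F'=(1-a)\Gamma$ we have
$$\tau(w-1)F=\frac1r-\bar b\Psi,\qquad(1-\bar w)F'=\frac1{\bar b}-r\Psi.$$

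Thus $-\tau[w^l]F$ is the sum of the coefficients of $1/r-\bar b\Psi$ with index at most $l$. Let $-n<l<0$. Neither $1/r$ nor $\bar b\Xi$ contributes to this sum. All coefficients of $\bar b(\bar\Xi-\bar\Xi^2)$ contribute, and they sum to zero. So $[w^l]F=0$.

Similarly, $[w^l]F'$ is the sum of the coefficients of $1/\bar b-r\Psi$ with index at least $l$. For $1\le l\le n$ these are exactly the coefficients of $-r\Xi$, which sum to $-1$.

(iii) By symmetry it suffices to prove (5.4) for $\phi>0$. First let $\phi\le c_0/n$, with $c_0\le1/2$ to be chosen. Since $|r-1|,|b-1|\le n\phi$, Taylor's formula gives
$$\operatorname{Re}\frac1{r\bar b}\ge1-C_1n^2\phi^2,\qquad\Big|\frac1{r\bar b}-\Psi\Big|\le CJ^2\phi^2.$$
Also $|\Xi|=|\sin(J\phi/2)|/(J\sin(\phi/2))$. For all sufficiently large $K_1$ this yields
$$\operatorname{Re}(1-\Psi)\ge1-|\Xi|^2-|\varepsilon|\,|\operatorname{Re}(\Xi-\Xi^2)|\ge c_1\min(1,J\phi)^2.$$
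The constants $c_1,C_1$ are absolute.

Fix $c_0$ with $C_1c_0^2\le c_1/2$, and require $K_1^2\ge2C_1/c_1$. Then the real part of the bracket in (5.7) is at least $c_1n^2\phi^2/2$. Hence $\operatorname{Re}\Gamma\ge cn$ and $|\Gamma|\le CK_1^2n$, which gives (5.4) in this range.

(iv) Now let $c_0/n\le\phi\le\pi$. The constants in this step do not depend on $K_1$ or $K$. By (5.6), the first term of (5.7) is
$$\tilde\Gamma=\frac\omega{(1-a)(1-\bar d)}.$$
From (2.3) we get
$$|1-a|\ge c,\qquad\operatorname{Re}(1-d)\ge c\big(\min(1,D\phi)^2+D/n\big). \tag{5.8}$$
For $\phi\le1/D$ we also have $\operatorname{Re}(1-d)\ge cD\phi/T$. If $\phi\ge2/n$, this follows from the middle term of (5.5) with $1/\phi\le l\le2/\phi$. Otherwise it follows from (5.8).

The product $a(1-\bar d)=\omega|b|^2(w-1)$ has nonpositive real part, and $|1-d|\le\min(2,\omega\phi)$. Therefore
$$\operatorname{Re}\tilde\Gamma\ge\frac{\omega\operatorname{Re}(1-d)}{4|1-d|^2}\ge c\Big(D+\frac1{T\phi}+\frac1{n\phi^2}\Big). \tag{5.9}$$
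For $\phi\ge1/D$ we have used that $D$ dominates the other two terms.

Next we show that $|\tilde\Gamma-\omega|\le C/\phi$. Let $\phi\le1/D$. The first term of (5.5) contributes at least $cD\phi$ to $\operatorname{Im}d$. By (2.4) the other two contribute at least $-(1/(TD)+D/n^2)\phi$. So $|1-d|\ge cD\phi$, and both $|\tilde\Gamma|$ and $\omega$ are at most $C/\phi$. For $\phi\ge1/D$, relations (5.8) and (2.4) give
$$|\tilde\Gamma-\omega|\le C\omega(|a|+|d|)\le C/\phi.$$

Finally, $|\Psi|\le C/(J\phi)$, so
$$|\Gamma-\tilde\Gamma|\le\frac C{K_1n\phi^2}.$$
We now fix $K_1$ so large that this is at most half of the right side of (5.9). Since $\kappa\le1/\phi\le\kappa/c_0$ in the present range, (5.4) follows. □

**Theorem 5.1.** *For all large $m$ there is an $(m,\Lambda)$-cycle with $\Lambda\le C\ln m$, where $C$ is absolute, in which every $B_k^{-1}$ is the block BFGS update (1.1) of a symmetric positive definite matrix $\bar H_k$.*

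**Proof.** Take $a,\Gamma,\omega$ from Lemma 5.2, and let $\sigma=2\omega+\kappa$. For large $n$ we have $\operatorname{av}\kappa\le T$. With the constant $C$ of (5.4), relations (5.4) and (4.5) give
$$\Gamma_0-\Gamma_l\ge\omega-2CT\quad(l\ne0),\qquad\frac{|\Gamma|^2}\sigma\le\frac\omega2+C^2\kappa.$$
So the expression in (4.1) is at least $\omega/2-2(C+C^2)T$. Since $C$ does not depend on $K$, this is positive for a sufficiently large absolute constant $K$.

For this $K$ we have $\operatorname{av}\sigma=O(T)$ and $\sigma/\operatorname{Re}\Gamma=O(T)$. Thus (5.2) holds with $\Lambda=O(T)$, and Lemma 5.1 applies. □

Theorems 3.1, 4.1 and 5.1 together prove (1.5).

## 6 Conclusions

Exact secant equations stabilize unit steps on general smooth convex functions, even when the matrices are unsymmetric. One equation raises the classical bound $2/L$ to at least $9/(4L)$, and $m$ equations raise it to $(4/\pi+o(1))(\ln m)/L$. The special form of the block BFGS update improves this by at most a constant factor.

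Conditions (1.3) and (1.4) are hypotheses on the run. They require the symmetric part of $S_k^TY_k$ to dominate $(L/\Lambda)S_k^TS_k$, which convexity alone does not ensure. The cycles use a dimension that depends on $m$, prescribed initial points, and matrices $\bar H_k$ that vary with $k$. We have not determined the best constant for $\Lambda_m^B$, or the threshold for the particular choice $\bar H_k=\zeta_kI$.
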